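# Spurious Correlation in Constant Log Utility Market Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial market maker quotes a price for every bet, including bets that nobody has traded. We ask what the Constant Log Utility Market Maker (CLUM), whose worst-case loss does not grow with the number of outcomes, charges for a *parlay* (a conjunction of events) when traders have bet only on individual events. We work with $n$ binary events and the uniform prior.

We first show that, in every state reached by such bets, CLUM's price distribution can be coupled with an explicit one-factor "landslide" distribution so that the two disagree on fewer than one event in expectation. This holds for every $n$, and the constant is optimal. In these states, the largest gap between the price of a two-leg parlay and the product of its legs' prices is at most $1/16$ and tends to $1/16$.

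We then determine how much loss a constant utility market maker with opening liquidity $b$ must risk to do better. For any fixed positive tolerance below $1/16$, the answer is $\Theta(b\sqrt n)$. For parlays of up to three legs and tolerance $\epsilon\le 1/20$, it is $\Theta(b\min\{n,\sqrt{n/\epsilon}\})$. The upper bounds come from explicit utility functions that do not depend on $n$.

## 1 Introduction

An *Automated Market Maker* (AMM) for a combinatorial prediction market maintains a probability distribution over exponentially many outcomes. Traders touch only a few of the available securities. Every other price is an inference that the mechanism draws from those trades.

Consider an election in fifty states, with $2^{50}$ equally likely maps at the opening. Suppose that traders bet only on individual states, until each state has a favorite priced at 60 cents. What is the price of the single map in which all fifty favorites win?

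The logarithmic market scoring rule (LMSR) of Hanson (2003) keeps the states independent and quotes $0.6^{50}<10^{-11}$. We will see that a market maker with logarithmic utility quotes more than 17 cents. No trader expressed this correlation, and the quote would be the same for fifty unrelated coins.

*Constant Log Utility Market Maker (CLUM):* Chen and Pennock (2007) introduced market makers that hold their expected utility constant. Exponential utility gives LMSR. Logarithmic utility gives CLUM, which corresponds to the constant product rule of decentralized exchanges (Frongillo et al., 2024). Papireddygari et al. (2025) study CLUM for combinatorial markets because its worst-case loss is constant, whereas that of LMSR is linear in the number $n$ of events. They show that pricing is #P-hard, as it is for LMSR (Chen et al., 2008), and give an oracle-based algorithm to approximate its cost function. We ask what these prices say, and whether a different utility function could keep the loss constant and draw better inferences.

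*Independence:* The closest earlier results are exact characterizations. Hanson (2007) singles out LMSR by its modularity, and Shore and Johnson (1980) single out maximum entropy by axioms that include independence. After bets on single events, CLUM's prices maximize the Burg entropy $\sum_x\log p(x)$ given their marginals. This inference rule has been studied in uncertain reasoning (Paris, 1994), and on continuous spaces its solutions can have singular parts (Borwein and Lewis, 1993). We know of no earlier approximation of these solutions on the cube that is uniform in $n$, and of no bound on the loss needed for approximate independence.

The loss bounds of Chen and Pennock (2007) and Abernethy et al. (2013) assume liquidity in all states, while ours assume it only at the opening. Recent parlay markets (Rana et al., 2026; Moshrefi et al., 2026) address the complementary cost of learning correlations that are really present.

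*Our contributions:* All results use the uniform prior, and all statements about prices concern states reached by trading single events.

In Section 2 we show that CLUM's price distribution is within expected Hamming distance one of a distribution that can be read off from the event prices. We also show that an event's liquidity is exponentially small in the number of events whose prices are more extreme by a fixed margin.

Sections 3 and 4 give matching bounds on the worst-case loss $L$ of a constant utility market maker, in units of its opening liquidity $b$. The *error* on a parlay is the gap between its price and the product of its legs' prices.

| Parlays with error at most $\epsilon$ | Range | Least $L/b$ |
|---|---|---|
| two legs | $\epsilon\ge 1/16$ | $\Theta(1)$, attained by CLUM |
| two legs | fixed $\epsilon\in(0,1/16)$ | $\Theta_\epsilon(\sqrt n)$ |
| up to $k$ legs, fixed $k\ge3$ | $0\le\epsilon\le1/20$ | $\Theta_k(\min\{n,\sqrt{n/\epsilon}\})$ |

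So no utility function with constant loss improves on CLUM's $1/16$ as $n$ grows, yet approximate independence needs far less than LMSR's linear loss. Section 3.4 proves a slightly weaker lower bound for all cost functions that treat outcomes symmetrically.

Our proofs use mixtures of exponential utilities (Brockett and Golden, 1987). The Gaussian weights in Section 4 follow the method of mixtures (Robbins, 1970), and similar potentials appear in online learning (Chaudhuri et al., 2009; Koolen and van Erven, 2015). Nueve et al. (2026) mix cost functions in a different way to adapt liquidity. What we add is a proof that our mixture concentrates, uniformly in $n$ and over all single-event states.

### 1.1 Background

The $N=2^n$ outcomes are the points $x\in\{-1,1\}^n$, and the events are $\mathcal A_i=\{x_i=1\}$. We write $\pi$ for the uniform distribution and $\mathbb E$ for expectation under $\pi$. Logarithms are natural. A state $\mathbf q$ lists the amount $q(x)$ owed to traders in each outcome, and $q_{\max}$ is its largest entry.

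A *constant utility market maker* has a utility $u$ on an interval $(y_0,\infty)$, where $y_0\ge-\infty$, and initial wealth $C_0>y_0$. Throughout, $u$ is concave, strictly increasing and continuously differentiable, and it tends to $-\infty$ at $y_0$. The cost function $C$ is defined by $\mathbb E\,u(C(\mathbf q)-q)=u(C_0)$. The loss in outcome $x$ is $Z(x)=q(x)-C(\mathbf q)+C_0$.

Put $\Phi(z)=(u(C_0)-u(C_0-z))/u'(C_0)$ and $\phi=\Phi'$. Then $\phi$ is positive and nondecreasing, with $\phi(0)=1$. The invariant and the price distribution $p=\nabla C(\mathbf q)$ are

$$\mathbb E\,\Phi(Z)=0,\qquad p(x)=\pi(x)\,\frac{\phi(Z(x))}{\mathbb E\,\phi(Z)}.\tag{1}$$

Adding a constant to $\mathbf q$ changes neither $Z$ nor $p$. Any $Z$ satisfying the invariant is the loss vector of the state $\mathbf q=Z$.

The *worst-case loss* is $L=\sup_{\mathbf q}\max_xZ(x)$, where the supremum is over all states. We assume it is finite. Convexity gives $z\le\Phi(z)\le z\phi(z)$, and therefore

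$$\mathbb EZ\le0\le\mathbb E_pZ,\qquad \mathbb E_p[q_{\max}-q]\le L.\tag{2}$$

We use three further definitions.

- A *single-event state* has the form $q=\sum_ia_i\mathbf 1_{\mathcal A_i}$ with $a_i\in\mathbb R$. In such a state $Z=\mathbb EZ+\sum_i\theta_ix_i$, where $\theta_i=a_i/2$.
- A *parlay* is an intersection $B_1\cap\dots\cap B_l$ of *legs*, each an event or its negation, on distinct events. The *error* $\mathrm{err}_k$ is the supremum of $|p(\bigcap_jB_j)-\prod_jp(B_j)|$ over single-event states and parlays with at most $k$ legs. For two legs on events $i$ and $j$, this gap is $|\mathrm{Cov}_p(x_i,x_j)|/4$.
- The *opening liquidity* $b$ is the least number of shares of one event that moves its price from $1/2$ to $e/(1+e)<0.732$, starting from $\mathbf q=0$. It exists by (2).

Rescaling the unit of money multiplies $L$ and $b$ by the same factor and preserves $\mathrm{err}_k$. The meaningful quantity is therefore $L/b$. For LMSR, $b$ is the usual liquidity parameter, $L/b=n\log2$, and every $\mathrm{err}_k$ is zero. For CLUM, $L=C_0$ and $b=(e^{1/2}-e^{-1/2})C_0$, so $L/b<1$.

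## 2 Parlay Prices under CLUM

In this section we describe CLUM's whole price distribution in terms of the prices of the $n$ events.

### 2.1 Setting

Fix a single-event state of CLUM. After negating events if necessary, every $a_i\ge0$. Let $\mu_i=\mathbb E_px_i$, so that $\mathcal A_i$ has price $(1+\mu_i)/2\ge1/2$. With $g=C(\mathbf q)-q_{\max}>0$,

$$p(x)\ \propto\ \frac1{g+\sum_{i:\,x_i=-1}a_i}.\tag{3}$$

We compare $p$ with the following distribution, which has the same marginals.

**Algorithm 1** (Sampling the landslide distribution $Q_\mu$)

1. Draw $U$ uniformly from $[0,1]$.
2. Set $x_i=1$ for every $i$ with $\mu_i\ge U$.
3. Decide the remaining events by independent fair coins.

*Explanation:* One hidden variable sets the size of a landslide. Every favorite above the threshold wins with certainty, and the other favorites have no advantage at all.

### 2.2 Coupling with the landslide distribution

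We first write $p$ as a mixture of product distributions. From here on, $\mathbb E_p$ also averages over the mixing variable.

**Lemma 2.1.** *There is a continuous random variable $T>0$ such that, under $p$ and given $T$, the $x_i$ are independent with means $\tau_i=\tanh(a_iT/2)$. The numbers $e_i=\mathbb E_p[\tau_i(1-\tau_i)]$ satisfy $\sum_ie_i<1$.*

*Proof.* Substitute $1/y=\int_0^\infty e^{-ty}dt$ in (3). This gives the first claim, where $T$ has density

$$\psi(t)\ \propto\ e^{-gt}\prod_i(1+e^{-a_it}).$$

Integration by parts gives

$$1=-\int_0^\infty t\,\psi'(t)\,dt=\mathbb E_p\Big[gT+\sum_i\frac{a_iT}{1+e^{a_iT}}\Big].$$

Since $\tau_i\le a_iT/2$ and $1-\tau_i=2/(1+e^{a_iT})$, the $i$th summand is at least $\tau_i(1-\tau_i)$. Also $gT>0$. ∎

Thus, given $T$, almost every event is either nearly fair or nearly certain.

**Theorem 2.2.** *In every single-event state of CLUM there is a coupling of $X\sim p$ and $X'\sim Q_\mu$ with $\Pr[X_i\ne X_i']\le e_i$ for all $i$. The expected number of events on which $X$ and $X'$ disagree is therefore less than $1$. No smaller constant works for all $n$.*

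*Proof.* The variable $U=\int_T^\infty\psi$ is uniform on $[0,1]$, and each $\tau_i$ is a nonincreasing function of it. Let $\xi_i=\mathbf 1\{U\le\mu_i\}$. Given $T$, draw the pairs $(X_i,X_i')$ independently, with means $\tau_i$ and $\xi_i$, so that they differ with probability $|\tau_i-\xi_i|/2$. Then $X\sim p$ and $X'\sim Q_\mu$.

If $a_i=0$, then $\tau_i=\xi_i=0$ almost surely. Otherwise let $c$ be the value of $\tau_i$ at $U=\mu_i$. Pointwise we have $(\tau_i-c)(\xi_i-\tau_i)\ge0$. Both $\xi_i$ and $\tau_i$ have mean $\mu_i$, so $\mathbb E_p[\tau_i\xi_i]\ge\mathbb E_p[\tau_i^2]$. Since $\xi_i\in\{0,1\}$,

$$\tfrac12\mathbb E_p|\tau_i-\xi_i|=\mu_i-\mathbb E_p[\tau_i\xi_i]\le e_i.$$

For optimality, take all $a_i$ equal to $g$, with the common value chosen to satisfy the invariant. Let $K=\#\{i:x_i=-1\}$. Then $p(K=k)\propto\binom nk/(k+1)\propto\binom{n+1}{k+1}$. So $K+1$ is a $\mathrm{Binomial}(n+1,1/2)$ variable conditioned to be positive, and every $\mu_i$ equals $(1+o(1))/n$.

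Put $d=n/2-n^{2/3}$. The function $|K-d|=(K-d)+2(d-K)_+$ is 1-Lipschitz in Hamming distance. Its first term has the same mean under $p$ and $Q_\mu$. Its second term has mean $o(1)$ under $p$, by Hoeffding's inequality, and mean at least $2\mu_1d=1-o(1)$ under $Q_\mu$. Hence every coupling has expected distance at least $1-o(1)$. ∎

A security that depends only on the events in a set $S$ is therefore priced within $\sum_{i\in S}e_i$ of its landslide probability. Averaged over sets of size $k$, this bound is less than $k/n$.

The argument extends to power utilities, $u'(y)=y^{-\gamma}$ with $\gamma\ge1$. The density $\psi$ gains a factor $t^{\gamma-1}$, and the upper bound $1$ becomes $\gamma$.

### 2.3 Consequences for prices and liquidity

**Proposition 2.3.** *For $n\ge2$, CLUM has $\frac1{16}-\frac1{4n}\le\mathrm{err}_2\le\frac1{16}$.*

*Proof.* For $i\ne j$ we have $\mathrm{Cov}_p(x_i,x_j)=\mathrm{Cov}_p(\tau_i,\tau_j)$. This is at most $1/4$ in absolute value because $\tau_i,\tau_j\in[0,1]$. By (2) and continuity, some state with equal $a_i$ has every $\mu_i=1/2$. There the covariance equals $1/4-e_1>1/4-1/n$. ∎

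**Proposition 2.4.** *In a single-event state of CLUM with every $\mu_i=\mu$, the outcome in which all $n$ events occur has price at least $1-(1-\mu)(1+1/n+32/n^2)$.*

*Proof.* By Lemma 2.1, equal means force the $a_i$ to have a common value $a$. With $K$ as above, $p(K=k)\propto\binom nk/(g+ak)$. For $k\ge1$, these weights are $\binom nk/k$ times an increasing function of $k$. Hence

$$\mathbb E_p[K\mid K\ge1]\ \ge\ 1\big/\mathbb E[1/K\mid K\ge1].$$

For $k\ge1$,

$$\frac1k\le\frac1{k+1}+\frac1{(k+1)(k+2)}+\frac8{(k+1)(k+2)(k+3)}.$$

The right side decreases on $k\ge0$, so removing the condition $K\ge1$ only raises its mean. Using $\mathbb E\frac1{(K+1)\cdots(K+r)}\le\frac{2^r}{(n+1)\cdots(n+r)}$, we get

$$\mathbb E[1/K\mid K\ge1]\le\frac2n\Big(1+\frac1n+\frac{32}{n^2}\Big).$$

Finally, $p(K\ge1)=\mathbb E_pK/\mathbb E_p[K\mid K\ge1]$ and $\mathbb E_pK=n(1-\mu)/2$. ∎

For $n=50$ and $\mu=0.2$ the bound exceeds $0.17$, as claimed in the introduction.

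We next ask how many shares support an event's price. Selling $a_j$ shares of $\mathcal A_j$ returns its price to exactly $1/2$, so a small $a_j$ means that the price is cheap to erase.

**Proposition 2.5.** *In a single-event state of CLUM, suppose that $r\ge1$ events have price at least $p(\mathcal A_j)+\delta$, where $\delta>0$. Then*

$$a_j\le\frac{C_0}\delta\,(r+1)^{1/\delta}\,2^{-r}.$$

*Proof.* Let $I$ index those events, let $K_I$ count the ones that fail, and let $i\in I$ minimize $a_i$. Then $\tau_i\le\tau_l$ for all $l\in I$, so Lemma 2.1 gives

$$\mathbb E_p[\tau_iK_I]\le\tfrac12\sum_{l\in I}e_l<\tfrac12,\qquad \mathbb E_p[\tau_i\mathbf 1\{x_j=-1\}]=\tfrac12\mathbb E_p[\tau_i(1-\tau_j)]\ge\tfrac12(\mu_i-\mu_j)\ge\delta.$$

The first bound implies $\mathbb E_p[\tau_i\mathbf 1\{K_I>1/\delta\}]\le\delta/2$. Hence $G=\{x_j=-1,\ K_I\le1/\delta\}$ has $p(G)\ge\delta/2$.

The invariant and the AM–GM inequality give $\mathbb E[1/(C(\mathbf q)-q)]\ge1/C_0$. On $G$ we have $C(\mathbf q)-q\ge a_j$, so $a_j\,p(G)\le C_0\,\pi(G)$. The claim follows from $\pi(G)\le\frac12(r+1)^{1/\delta}2^{-r}$. ∎

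## 3 Loss Required for Independence

We now show that another choice of utility cannot remove this behavior while keeping the loss constant.

### 3.1 Setting

Fix $n\ge3$ and any constant utility market maker. Its utility may depend on $n$.

- Let $P_j(a)$ be the common price of $\mathcal A_1,\dots,\mathcal A_j$ after $a$ shares of each are bought from $\mathbf q=0$.
- Call $k\in\{1,\dots,n\}$ *safe* if $P_k(a)\le4/5$ for all $a\in[0,b]$.

By the definition of $b$, the number $1$ is always safe. We first show that small error makes $k$ safe up to order $1/\epsilon$. We then show that a safe $k$, together with two-leg error bounded away from $1/16$, forces a loss of order $b\sqrt{kn}$.

### 3.2 Liquidity on a few events

**Lemma 3.1.** *If $k$ is safe, then $L\ge kb/5$ and $\phi(kb/10)\le10\cdot2^k$.*

*Proof.* Buying $b$ shares of each of $k$ events costs at most $4kb/5$. In the resulting state, $Z\ge kb/5$ when all $k$ events occur, and $Z\ge-kb$ always. This proves the first claim. Since $\Phi(z)\ge z$, the invariant gives $2^{-k}\Phi(kb/5)\le kb$. Now use $\Phi(kb/5)\ge\phi(kb/10)\,kb/10$. ∎

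**Lemma 3.2.** *If $\mathrm{err}_3\le\epsilon$, then every $k\le n-1$ with $700k\epsilon\le1$ is safe.*

*Proof.* We claim that for $a\ge0$ and $1\le j\le n-2$,

$$P_{j+1}(a)\le4/5\quad\Longrightarrow\quad|P_{j+1}(a)-P_j(a)|\le42\epsilon.\tag{4}$$

Let $Z$ be the loss vector after buying $a$ shares of each of the first $j$ events. Define

$$V(s)=\mathbb E\,\Phi(Z+s),\qquad f(s)=\mathbb E[\phi(Z+s)\mathbf 1_{\mathcal A_1}]\big/V'(s).$$

Then $V$ is convex and increasing, $V(0)=0$, and $f(0)=P_j(a)$.

After a further purchase of $a$ shares of $\mathcal A_{j+1}$, the loss is $Z+s_+$ on that event and $Z+s_-$ off it. Here $s_+-s_-=a$ and $V(s_+)+V(s_-)=0$. Thus $s_-\le0\le s_+$, and convexity gives $s_++s_-\le0$.

The odds of $\mathcal A_{j+1}$ are $V'(s_+)/V'(s_-)$, which lies in $[1,4]$. The price of $\mathcal A_1$ conditional on $\mathcal A_{j+1}$ is $f(s_+)$. Hence

$$|f(s_+)-P_{j+1}(a)|\le2\epsilon.$$

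We compare $f(s_+)$ with $f(0)$ by building one state in which both are conditional prices. The function $d\mapsto V(0)+V(s_+)+V(d)+V(s_++d)$ is nonnegative at $d=0$ and nonpositive at $d=s_-$. Choose a zero $d\in[s_-,0]$. Then

$$Z'=Z+s_+\mathbf 1_{\mathcal A_{j+1}}+d\,\mathbf 1_{\mathcal A_{j+2}}$$

satisfies the invariant, so it is the loss vector of a single-event state. Call its prices $p'$.

The events $\mathcal A_{j+1}$ and $\mathcal A_{j+2}$ define four cells, with shifts $0$, $s_+$, $d$ and $s_++d$. The cell with shift $s$ has price proportional to $V'(s)$, and the conditional price of $\mathcal A_1$ in it is $f(s)$. The largest shift is $s_+$, so its cell has price at least $1/4$. The cell with shift $0$ has price at least $1/16$.

Every cell $B$ satisfies $|p'(\mathcal A_1\cap B)-p'(\mathcal A_1)p'(B)|\le2\epsilon$, by one three-leg bound and one two-leg bound. Therefore $|f(s_+)-f(0)|\le8\epsilon+32\epsilon$, which proves (4).

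If $k$ were not safe, continuity would give an $a\le b$ with $\max_{j\le k}P_j(a)=4/5$. At this $a$, (4) applies for every $j<k$. So $P_j(a)\le0.732+42k\epsilon<4/5$ for all $j\le k$, a contradiction. ∎

### 3.3 Two events against a large background

We need a lower bound on the normalizer in (1).

**Lemma 3.3.** *In a single-event state with $\sigma=(\sum_i\theta_i^2)^{1/2}>0$, we have $\mathbb E\,\phi(Z)\ge\frac1{250}\min\{1,b/\sigma\}$.*

*Proof.* First consider buying $b$ shares of one event. The two losses satisfy $z_+-z_-=b$, $z_+\ge0$ and $z_++z_-\le0$. So $z_-\le-b/2$ and $\phi(z_-)=\phi(z_+)/e\ge1/e$. Hence $\phi\ge1/e$ on $[-b/2,0]$.

In the given state we may assume that every $\theta_i\ge0$. Convexity gives

$$\mathbb E[x_i\Phi(Z)]=\mathbb E\big[\mathbf 1_{\mathcal A_i}\big(\Phi(Z)-\Phi(Z-2\theta_i)\big)\big]\le2\theta_i\,\mathbb E\,\phi(Z).$$

Multiply by $\theta_i$, sum over $i$, and use $\mathbb E\,\Phi(Z)=0$. This gives $\mathbb E[Z\Phi(Z)]\le2\sigma^2\,\mathbb E\,\phi(Z)$.

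The sum $\sum_i\theta_ix_i$ is symmetric and has fourth moment at most $3\sigma^4$. The Paley–Zygmund inequality and $\mathbb EZ\le0$ therefore give $\pi(Z\le-\sigma/2)\ge3/32$. On that event $Z\Phi(Z)\ge\sigma\min\{\sigma,b\}/(4e)$, and elsewhere $Z\Phi(Z)\ge0$. The result follows because $3/(256e)>1/250$. ∎

The hard states place large bets on two events and small equal bets on the other $m=n-2$. For a positive integer $h$, let

$$W=h(\mathbf 1_{\mathcal A_1}+\mathbf 1_{\mathcal A_2})+\sum_{i\ge3}\mathbf 1_{\mathcal A_i},\qquad v=\frac hm(W-\mathbb EW),\qquad\tau=\tanh(2v).$$

In the state $q=aW$, the price of an outcome depends only on $W$. Conditional distributions given $W$ are therefore the same under $p$ and $\pi$, whatever the utility.

**Lemma 3.4.** *For every $\eta>0$ there are $h_0\ge1$ and $r_0>0$ such that, if $h_0\le h\le r_0\sqrt m$, then for every value of $W$,*

$$\big|\mathbb E[x_1\mid W]-\tau\big|\le\eta,\qquad\big|\mathbb E[x_1x_2\mid W]-\tau^2\big|\le\eta.$$

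*Proof.* Given $W=w$, the patterns $(-,-),(+,-),(-,+),(+,+)$ of $(x_1,x_2)$ have weights

$$\binom mw,\quad\binom m{w-h},\quad\binom m{w-h},\quad\binom m{w-2h}.$$

Fix a large constant $B$, and first suppose that $|v|\le B+1$. Every $j\in[w-2h,w]$ satisfies $j/m-1/2=v/h+O(h/m)$. For large $h_0$ and small $r_0$, this gives

$$\log\frac{\binom m{j-1}}{\binom mj}=\log\frac j{m-j+1}=\frac{4v}h+O_B\Big(\frac1{h^2}+\frac hm\Big).$$

Sum over $j$. Up to factors $\exp(O_B(1/h_0+r_0^2))$, the four weights are proportional to $1,e^{4v},e^{4v},e^{8v}$. These are the weights of two independent signs with mean $\tau$.

Now suppose that $v>B+1$. By log-concavity of the binomial coefficients, the conditional probability of $(+,+)$ is nondecreasing in $w$. Consecutive values of $v$ differ by $h/m\le1$, so we can compare with a value in $[B,B+1]$. Thus this probability and $\tau$ are both at least $1-O(e^{-4B})-O_B(1/h_0+r_0^2)$. The case $v<-B-1$ is symmetric. Choose $B$ first, and then $h_0$ and $r_0$. ∎

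**Lemma 3.5.** *For every $\eta\in(0,1/16]$ there is $c_\eta>0$ such that, if $\mathrm{err}_2\le1/16-\eta$ and $k$ is safe, then $L\ge c_\eta b\sqrt{kn}$.*

*Proof.* Let $R=\frac12\operatorname{artanh}(1-\eta)>1/2$, and take $h_0,r_0$ from Lemma 3.4. Choose $0<\rho\le\min\{r_0,1/2\}$, depending only on $\eta$, so small that

$$2500\,j\,2^je^{-\eta^2j/(4\rho^2)}<4\eta\quad\text{for all integers }j\ge1.\tag{5}$$

Set $h=\lfloor\rho\sqrt{m/k}\rfloor$, so that $2h^2\le m$. If $h<\max\{h_0,4R\}$, then $n=O_\eta(k)$ and Lemma 3.1 suffices. Assume otherwise.

*Locating the price mass.* By (2) and continuity, some state $q=aW$ with $a>0$ has $\mathbb E_px_1=\mathbb E_px_2=1/2$. The error bound gives $\mathbb E_p[x_1x_2]\le1/2-4\eta$. By Lemma 3.4, $\mathbb E_p[\tau(1-\tau)]\ge2\eta$.

Let $G=\{\eta\le\tau\le1-\eta\}$. The function $\tau(1-\tau)$ is at most $\eta$ off $G$ and at most $1/4$ on $G$. Hence

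$$p(G)\ge4\eta,\qquad\text{and}\qquad\eta/2\le v\le R\ \text{ on }G.$$

On $G$ we have $q_{\max}-q\ge a(m/2-Rm/h)\ge am/4$. So (2) gives

$$L\ge\eta am.\tag{6}$$

*The bet must be large.* Suppose that $aRm/h\le kb/10$. We bound each factor of $p(G)$ in (1).

- On $G$ we have $Z\le Z-\mathbb EZ=avm/h\le kb/10$. So $\phi(Z)\le10\cdot2^k$ there, by Lemma 3.1.
- We have $\sigma=\frac a2\sqrt{m+2h^2}\le a\sqrt m\le kb$. So $\mathbb E\,\phi(Z)\ge1/(250k)$, by Lemma 3.3.
- Hoeffding's inequality gives $\pi(G)\le\exp\big(-2(\eta m/(2h))^2/(m+2h^2)\big)\le e^{-\eta^2k/(4\rho^2)}$.

By (5), these bounds give $p(G)<4\eta$, a contradiction. Hence $am>kbh/(10R)$. Since $h\ge\frac\rho2\sqrt{m/k}$, inequality (6) gives $L\ge\eta\rho\,b\sqrt{km}/(20R)$. Finally, $m\ge n/3$. ∎

**Theorem 3.6.** *Consider any constant utility market maker on $n\ge3$ events.*

1. *If $\mathrm{err}_2\le1/16-\eta$ with $\eta>0$, then $L\ge c_\eta b\sqrt n$.*
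2. *If $\mathrm{err}_3\le\epsilon\le1/20$, then $L\ge c\,b\min\{n,\sqrt{n/\epsilon}\}$ for an absolute constant $c>0$. For $\epsilon=0$ the minimum is read as $n$.*

*Proof.* For the first part, apply Lemma 3.5 with $k=1$. For the second, take $\eta=1/80$ and $k=\max\{1,\min\{n-1,\lfloor1/(700\epsilon)\rfloor\}\}$. This $k$ is safe by Lemma 3.2, and it is at least a constant times $\min\{n,1/\epsilon\}$. ∎

### 3.4 General lower bound

The exponent $1/2$ is not special to utility functions. Let $C:\mathbb R^N\to\mathbb R$ be convex and differentiable, with $C(0)=0$ and with every gradient a probability vector. Call $C$ *symmetric* if it is invariant under all permutations of the outcomes. Define $L$, $b$ and $\mathrm{err}_2$ as before, with $Z=q-C(\mathbf q)$ and $L$ finite.

**Proposition 3.7.** *If $C$ is symmetric and $\mathrm{err}_2\le1/D$ for an integer $D\ge300$, then*

$$L\ge\frac b{15}\Big(\frac nD\Big)^{\frac12-\frac{\log17}{\log D}}.$$

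*Proof.* On probability vectors, the conjugate $C^*(p)=\sup_{\mathbf q}(\mathbb E_pq-C(\mathbf q))$ is convex and symmetric. It takes values in $[0,L]$ and vanishes at $\pi$.

For a set $E$ with $\pi(E)=2^{-l}$ and $1\le l\le n$, let $p_E$ spread mass $4/5$ evenly on $E$ and mass $1/5$ evenly off it. Put $\ell(l)=C^*(p_E)$, which depends only on $l$. Testing with $q=b\mathbf 1_{\mathcal A_1}$ gives $\ell(1)\ge(0.8-0.732)b\ge b/15$.

If $p(G)\ge4/5$ and $\pi(G)\le2^{-l}$, then $C^*(p)\ge\ell(l)$. To see this, enlarge $G$ to a set $E$ of prior probability $2^{-l}$, and average $p$ over the permutations that preserve $E$. Then mix with $\pi$ to obtain $p_E$. Neither step increases $C^*$.

Let $m=Dl\le n$ and $\mu=10/\sqrt D<3/5$. Buy equal amounts of the first $m$ events until each has mean $\mu$. This is possible because $\mathbb E_pq\ge C(\mathbf q)\ge q_{\max}-L$ in every state. Call the resulting state $\mathbf q$ and its prices $p$.

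Under $p$, the average $\bar x$ of these $m$ coordinates has variance at most $1/m+4/D\le5/D$. So $G=\{\bar x\ge\mu/2\}$ has $p(G)\ge4/5$ by Chebyshev's inequality. Also $\pi(G)\le e^{-m\mu^2/8}\le2^{-l}$. Hence $C^*(p)\ge\ell(l)$.

Now take $E=\mathcal A_1\cap\dots\cap\mathcal A_m$. Under $p_E$ the first $m$ coordinates have a common mean of at least $3/5$. So for some $\gamma\le5\mu/3\le17/\sqrt D$, the distribution $p'=\gamma p_E+(1-\gamma)\pi$ gives them mean $\mu$. Therefore

$$\ell(l)\le C^*(p)=\mathbb E_pq-C(\mathbf q)=\mathbb E_{p'}q-C(\mathbf q)\le C^*(p')\le\frac{17}{\sqrt D}\,\ell(Dl).$$

Iterate from $l=1$ up to the largest power of $D$ that is at most $n$. ∎

Symmetry cannot simply be dropped. Consider the cost function with conjugate $\max_i(\mathbb E_px_i)^2+\frac1n\mathrm{KL}(p\|\pi)$. It has $L=1+\log2$ and $b>1$. Its error is zero, since a product distribution minimizes $\mathrm{KL}(p\|\pi)$ given the marginals. Unlike a constant utility market maker, it must be told which $n$ events to keep independent.

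## 4 Approximating Independence with Optimal Loss

We now match Theorem 3.6. Fix $\delta\in(0,1/10]$ and, for integers $j\ge0$, let

$$t_j=e^{j\delta},\qquad w_j=\frac1{t_j}\exp\Big(-\frac{(t_j-1)^2}{\delta^2}\Big).$$

The market maker has $C_0=0$ and utility

$$u_\delta(y)=-\sum_{j\ge0}\frac{w_j}{t_j}\,e^{-t_jy},\qquad y\in\mathbb R.$$

The series and its derivatives converge everywhere, and $u_\delta$ does not depend on $n$.

Put $\nu_j=w_j\,\mathbb Ee^{t_jZ}$. Since $w_0=1$ and $w_j\le e^{-j^2}$, the invariant gives

$$\sum_j\nu_j/t_j=\sum_jw_j/t_j\in[1,2].\tag{7}$$

Prices are proportional to $\sum_jw_je^{t_jZ(x)}$. In a single-event state they can therefore be sampled as follows.

**Algorithm 2** (Sampling the price distribution of $u_\delta$)

1. Draw $T=t_j$ with probability proportional to $\nu_j$.
2. Draw the $x_i$ independently with means $\tanh(T\theta_i)$.

*Explanation:* The prices are a mixture of LMSR prices with liquidity $1/T$. All correlation comes from the randomness of $T$, as it did for CLUM. Here the typical value of $T$ may grow as the market takes on risk, which keeps the loss small. The next lemma shows that its relative spread nevertheless stays of order $\delta$.

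**Lemma 4.1.** *There is an absolute constant $\kappa$ such that, in every single-event state, an index $J$ maximizing $\nu_j$ satisfies $\mathbb E_p(T/t_J-1)^2\le\kappa\delta^2$.*

*Proof.* Write $\log\nu_j=F(t_j)-j\delta-\delta^{-2}$, where

$$F(t)=t\,\mathbb EZ+\sum_i\log\cosh(t\theta_i)+\frac{2t-t^2}{\delta^2}.$$

The maximum exists because $F(t)\to-\infty$. We have $F(0)=0$, and $F'$ is concave on $[0,\infty)$ because $\tanh$ is. (This is the simplest case of the concavity of magnetization of Griffiths et al. (1970).) Hence

$$H(s)=\frac{F(st_J)}s=t_J\int_0^1F'(yst_J)\,dy$$

is concave for $s>0$.

By (7), $1\le\nu_J/(1-e^{-\delta})\le2\nu_J/\delta$. So $M=F(t_J)=H(1)$ satisfies

$$M\ge\delta^{-2}-\log(2/\delta)+J\delta\ge\frac1{2\delta^2}+J\delta.\tag{8}$$

Let $\lambda=e^\delta$. We bound $H$ on each side of $1$ by extending a chord.

*Indices above $J$.* Maximality of $\nu_J$ gives $F(t_{J+1})\le M+\delta$. Since $\delta\le\lambda-1$, the chord of $H$ from $1$ to $\lambda$ has slope at most $-(M-1)/\lambda$. For $s=\lambda^d$ with $d\ge2$, concavity gives $H(s)\le M-(s-1)(M-1)/\lambda$. Equivalently,

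$$F(st_J)-M\le-\frac{s-1}\lambda\big(M(s-\lambda)-s\big).$$

Here $s-\lambda\ge s\delta/2$ and $M\delta\ge4$, so $s\le M(s-\lambda)/2$. The right side is thus at most $-\frac M2(s-1)(s/\lambda-1)\le-d(d-1)/4$. It follows that

$$\nu_{J+d}/\nu_J\le e^{-d(d-1)/4}\qquad(d\ge1),$$

where the case $d=1$ is just maximality.

*Indices below $J$.* Let $s=\lambda^{-d}$ with $1\le d\le J$. Maximality gives $F(t_{J-1})\le M$, so $H(1/\lambda)\le\lambda M$. Concavity gives $H(s)\le M+(1-s)\lambda M$. Equivalently, $F(st_J)\le(1-\alpha)M$, where $\alpha=(1-s)(1-\lambda s)\in[0,1]$. By (8),

$$\log\frac{\nu_{J-d}}{\nu_J}\le d\delta-\alpha M\le(1-\alpha)d\delta-\alpha(J-d)\delta-\frac\alpha{2\delta^2}.$$

We have $(1-\alpha)d\delta\le3s\log(1/s)<2$ and $\alpha\ge\frac14\min\{1,(d-1)\delta\}^2$. So $\nu_{J-d}/\nu_J$ is at most $e^{2-(d-1)^2/8}$ if $(d-1)\delta\le1$, and at most $e^{2-(J-d)\delta/4-1/(8\delta^2)}$ otherwise.

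*Summing.* Use $\Pr[T=t_j]\le\nu_j/\nu_J$, together with $\lambda^d-1\le d\delta e^{d/10}$ and $1-\lambda^{-d}\le d\delta$. Then

$$\mathbb E_p\Big(\frac T{t_J}-1\Big)^2\le\delta^2\sum_{d\ge1}d^2\Big(e^{d/5-d(d-1)/4}+e^{2-(d-1)^2/8}\Big)+e^{2-1/(8\delta^2)}\sum_{j\ge0}e^{-j\delta/4}.$$

The first series converges. The last term is $O(\delta^{-1}e^{-1/(8\delta^2)})=O(\delta^2)$. ∎

**Theorem 4.2.** *For every $\delta\in(0,1/10]$ and every $n$, the market maker with utility $u_\delta$ satisfies*

$$\tfrac12\le b\le1,\qquad L\le2\min\{n,\sqrt n/\delta\},\qquad\mathrm{err}_k\le\kappa k^2\delta^2\ \text{ for all }k.$$

*The loss bound holds for trades in arbitrary securities.*

*Proof. Liquidity.* After a purchase of $a$ shares of one event, its log-odds are $\int_{z_-}^{z_+}\phi'/\phi$, where $z_-\le0\le z_+$ and $z_+-z_-=a$. The function $\phi'/\phi$ is nondecreasing and is a weighted mean of the $t_j$, so it is at least $1$. With $y_j=t_j-1\ge j\delta$,

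$$\frac{\phi'(1)}{\phi(1)}\le\sum_{j\ge0}e^{y_j-y_j^2/\delta^2}\le\sum_{j\ge0}e^{-j^2/2}<2.$$

For $a\le1$ the log-odds therefore lie in $[a,2a]$. This gives $b\in[1/2,1]$.

*Loss.* Let $z$ be the loss in any outcome of any state. By (7), $2^{-n}e^{t_jz}w_j/t_j\le2$ for every $j$. Hence

$$z\le\frac{(n+1)\log2+2\log t_j+(t_j-1)^2/\delta^2}{t_j}.$$

Taking $j=0$ gives $z\le2n$, which suffices if $\delta\sqrt n\le1$. Otherwise $n>100$, and some $t_j$ lies in $[\delta\sqrt n,e^\delta\delta\sqrt n)$. This choice gives

$$z\le0.71\sqrt n/\delta+1+1.11\sqrt n/\delta\le2\sqrt n/\delta.$$

*Error.* Given $T$, the legs of a $k$-leg parlay are independent, with probabilities $\chi_i(T)=\frac12(1\pm\tanh(T\theta_i))$. Concavity of $\tanh$ on $[0,\infty)$ gives $|\tanh(sy)-\tanh y|\le|s-1|$ for all $s>0$ and real $y$. So a product of $l$ of the $\chi_i$ differs from its value at $t_J$ by at most $\frac l2|T/t_J-1|$. By Lemma 4.1, its variance is at most $l^2\kappa\delta^2/4$. Telescoping and the Cauchy–Schwarz inequality now give

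$$\Big|\mathbb E_p\prod_{i\le k}\chi_i-\prod_{i\le k}\mathbb E_p\chi_i\Big|\le\sum_{l<k}\big|\mathrm{Cov}_p(\chi_1\cdots\chi_l,\chi_{l+1})\big|\le\sum_{l<k}\frac{l\kappa\delta^2}4\le\kappa k^2\delta^2.\qquad∎$$

**Corollary 4.3.** *For $n\ge3$, let $L_k^*(n,\epsilon)$ be the infimum of $L/b$ over constant utility market makers with $\mathrm{err}_k\le\epsilon$.*

1. *For $\epsilon\ge1/16$, we have $L_2^*(n,\epsilon)=\Theta(1)$.*
2. *For fixed $\epsilon\in(0,1/16)$, we have $L_2^*(n,\epsilon)=\Theta_\epsilon(\sqrt n)$.*
3. *For fixed $k\ge3$, we have $L_k^*(n,\epsilon)=\Theta_k(\min\{n,\sqrt{n/\epsilon}\})$, uniformly over $0\le\epsilon\le1/20$.*

*Proof.* The lower bounds are Lemma 3.1 with $k=1$ and Theorem 3.6. CLUM gives the upper bound in the first part, by Proposition 2.3. LMSR gives it when $\epsilon=0$. In the remaining cases, apply Theorem 4.2 with $\delta=\min\{1/10,\sqrt{\epsilon/(\kappa k^2)}\}$. ∎

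## 5 Conclusion and Future directions

Starting from a uniform prior, CLUM reads bets on separate events as evidence of one common landslide. Its worst two-leg error tends to $1/16$, and no utility function with constant loss has a smaller limit. Any fixed improvement requires a loss of order $b\sqrt{\log N}$. A loss of that order also suffices for any fixed positive tolerance on parlays with a fixed number of legs.

**Future directions.** Our sharp dependence on $\epsilon$ uses three-leg parlays, and we do not know whether two-leg parlays alone force it. For general symmetric cost functions, the exponent in Proposition 3.7 approaches $1/2$ only as the error tends to zero, so the exponent at a fixed error is open. It would also be useful to describe CLUM's prices once the parlays themselves are traded, and on other outcome spaces such as permutations.
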